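# On the Limits of Variance Reduction for Bregman Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Bregman methods are meant to avoid a pass over the data at every iteration. We determine how much they can save in the worst case. The task is to find an $\varepsilon$-stationary point, in the symmetrized Bregman measure, of an average of $n$ functions with initial gap $\Delta$. Each function is $L$-smooth relative to a known, strongly convex distance generating function. In Euclidean geometry, variance reduction needs $O(n+\sqrt n\,L\Delta/\varepsilon^2)$ component queries. For general geometries we prove that every randomized algorithm needs $\Omega\big(\frac{n}{\ln n}L\Delta/\varepsilon^2\big)$ queries once $L\Delta/\varepsilon^2\ge C\ln n$. This holds already for convex components in the plane. A Bregman SVRG method with epochs of logarithmic length attains the bound in dimension $d\le n^\beta$, for any fixed $\beta<1$. Under bounded variance, we prove that $\varepsilon^{-4}$ queries are necessary up to logarithmic factors, using a geometry on a half-space of polynomial dimension. Hence the Euclidean $\varepsilon^{-3}$ rate is also unattainable under relative smoothness alone.

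## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in X}\ F(x):=\frac1n\sum_{i=1}^n f_i(x) \tag{1.1}$$

on an open convex set $X\subseteq\mathbb R^d$, where the components may be nonconvex. For a differentiable function $g$, write $D_g(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. Fix a distance generating function (DGF) $\omega$ and let $D:=D_\omega$. A Bregman gradient method iterates

$$x_{k+1}=\operatorname*{argmin}_{y\in X}\Big\{\langle v_k,y\rangle+\frac1tD(y,x_k)\Big\}, \tag{1.2}$$

where $v_k$ is $\nabla F(x_k)$ or an estimate of it. Such methods do not need Lipschitz gradients. The following weaker property suffices.

**Definition 1.1 (Relative smoothness; Bauschke et al., 2017; Lu et al., 2018; Bolte et al., 2018).** A differentiable function $g$ is *$L$-smooth relative to $\omega$* if $|D_g(y,x)|\le L\,D(y,x)$ for all $x,y\in X$.

In particular $g+L\omega$ is convex, so $g$ is relatively weakly convex. We use the stationarity measure of that theory.

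**Definition 1.2 (Bregman stationarity; Zhang and He, 2018).** Let $F$ be $L$-smooth relative to $\omega$ and let $\lambda=1/(8L)$. Set

$$\hat x:=\operatorname*{argmin}_{y\in X}\Big\{F(y)+\frac1\lambda D(y,x)\Big\},\qquad \mathcal S(x):=\frac{D(\hat x,x)+D(x,\hat x)}{\lambda^2}.$$

A point $x$ is *$\varepsilon$-stationary* if $\mathcal S(x)\le\varepsilon^2$.

For $\omega=\frac12\|\cdot\|^2$, the measure $\mathcal S(x)$ is within constant factors of $\|\nabla F(x)\|^2$.

Jiang, Bi and Zhang (2026) prove $O(\varepsilon^{-4})$ iteration bounds in this measure for relatively weakly convex problems. They sample the objective and even the DGF, to avoid evaluating large sums. Their bound for a sampled DGF counts iterations rather than samples, however, and the corresponding experiment takes the whole data set as the minibatch. This raises a basic question: how much can sampling save in a general Bregman geometry?

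We study the question in a setting favorable to the algorithm. The DGF is known and free to use, there is no regularizer, every component is relatively smooth, and components may be revisited at will. In Euclidean geometry, variance reduction then lowers the cost from $n\varepsilon^{-2}$ to $n+\sqrt n\,\varepsilon^{-2}$, and under bounded variance from $\varepsilon^{-4}$ to $\varepsilon^{-3}$. We show that in general geometries both savings shrink to at most logarithmic factors.

### 1.1 Contributions

Let $\Delta$ bound the initial gap.

- **An upper bound without conditioning assumptions on the DGF.** A Bregman SVRG method finds an $\varepsilon$-stationary point with probability at least $3/4$ using $O\big(n+\frac{n}{\ln(2+n/d)}\frac{L\Delta}{\varepsilon^2}\big)$ queries (Theorem 2.1).

- **A matching lower bound.** For $n,d\ge2$ and $L\Delta/\varepsilon^2\ge C\ln n$, there is a strongly convex DGF on $\mathbb R^d$ for which every randomized algorithm needs $\Omega\big(\frac n{\ln n}\frac{L\Delta}{\varepsilon^2}\big)$ queries (Theorem 3.1). The components are convex, and a query may return any local information. The two bounds agree up to a constant when $d\le n^\beta$ with $\beta<1$ fixed, and up to a factor $\ln n$ in every dimension.

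- **No $\varepsilon^{-3}$ rate.** Suppose that the component gradients have variance at most $\sigma^2$, with $\sigma/\varepsilon\ge C$ and $L\Delta/\varepsilon^2\ge C\ln^2(\sigma/\varepsilon)$. For a suitable $n$ and a DGF on a half-space of polynomial dimension, $\Omega\big(L\Delta\sigma^2\varepsilon^{-4}/\ln^6(\sigma/\varepsilon)\big)$ queries are necessary (Theorem 4.1). Minibatch mirror descent matches this up to the logarithms.

One mechanism explains all three results. A Bregman step can magnify the effect of an old gradient error by a constant factor, and by no more. A snapshot gradient therefore stays useful for about $\ln n$ steps. In that many steps, a suitable geometry can make the contribution of a single component decisive.

### 1.2 Literature Review and Related Work

**Stochastic Bregman methods.** Rates of order $\varepsilon^{-4}$ for relatively weakly convex objectives are due to Davis et al. (2018), Zhang and He (2018) and Jiang et al. (2026). Fatkhullin and He (2024) and Ding et al. (2025) treat relatively smooth objectives.

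**Variance reduction.** SVRG was introduced by Johnson and Zhang (2013) and analyzed for nonconvex sums by Reddi et al. (2016). The Euclidean $\sqrt n$ and $\varepsilon^{-3}$ bounds are attained by SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021). Known Bregman speed-ups need additional structure, such as the gain functions of Dragomir et al. (2021) or the kernel conditioning of Zhang (2024) and Qiu et al. (2026). The closest positive result is the $\sqrt n$ bound of Zhang (2024). Theorem 3.1 shows that such a bound requires some assumption beyond relative smoothness.

**Lower bounds.** Dragomir et al. (2022) show that relative smoothness does not permit acceleration in convex optimization. Our results are a counterpart for variance reduction. The Euclidean $\varepsilon^{-4}$ lower bounds of Arjevani et al. (2023) and Li and Pan (2026) do not cover uniformly smooth samples that can be queried repeatedly.

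We use several ideas from earlier work. Chains of hidden links appear in Woodworth and Srebro (2016) and Carmon et al. (2020). Arjevani et al. (2023) reveal each link only rarely and select the active link by a smooth gate. Hamilton and Moitra (2021) exploit the volume growth of negatively curved spaces. A factor $n/\ln n$ appears in Hannah et al. (2018) for well-conditioned strongly convex Euclidean sums, where it multiplies the logarithm of the inverse accuracy. Our planar geometry makes each digit of accuracy worth a fixed decrease in the objective.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. A dot denotes the derivative along a given direction $h$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

## 2 Bregman Variance Reduction with Logarithmic Epochs

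This section shows that a logarithmic saving is available whenever $n$ is much larger than $d$.

### 2.1 Preliminaries and Assumptions

**Assumption 2.1.** The DGF $\omega:X\to\mathbb R$ is continuously differentiable and $1$-strongly convex, and it tends to $+\infty$ at every boundary point of $X$, if there are any. Each $f_i$ is $L$-smooth relative to $\omega$. The initial point satisfies $F(x^0)-\inf F\le\Delta$.

Under this assumption, the minimizers in (1.2) and Definition 1.2 exist and are unique. In this section a query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$.

### 2.2 Algorithm BSVRG

The method uses the SVRG estimator and discards any epoch that increases the objective.

> **Algorithm 1: Bregman SVRG (BSVRG)**
>
> **Input:** snapshot $\tilde x=x^0$, epoch length $m$, batch size $b$, number of epochs $J$.
>
> Repeat $J$ times:
>
> 1. Set $x_0=\tilde x$ and $v_0=\nabla F(x_0)$.
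> 2. For $k=0,\dots,m-1$:
>    - If $k\ge1$, draw $i_1,\dots,i_b$ independently and uniformly, and set $v_k=v_0+\frac1b\sum_{j}\big(\nabla f_{i_j}(x_k)-\nabla f_{i_j}(x_0)\big)$.
>    - Set $x_{k+1}=\operatorname{argmin}_y\{\langle v_k,y\rangle+4L\,D(y,x_k)\}$.
> 3. If $F(x_m)\le F(x_0)$, set $\tilde x=x_m$.
>
> **Return** $x_k$ from a uniformly random epoch, with $k$ uniform on $\{0,\dots,m-1\}$.

### 2.3 Convergence Analysis

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, and let*

$$m=\max\{1,\lfloor\log_{64}(n/d)\rfloor\},\qquad b=128\,m\,16^m d,\qquad J=\Big\lceil\frac{1360L\Delta}{m\varepsilon^2}\Big\rceil .$$

*Then Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $3/4$. Its number of queries is at most*

$$C\Big(n+\frac{n}{\ln(2+n/d)}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$

The proof in Appendix B rests on two lemmas. The first bounds the estimation error without using a fixed norm. Put $\alpha=4^{-m-1}$. Call an epoch *good* if, for all $k<m$ and $y\in X$,

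$$|\langle v_k-\nabla F(x_k),y-x_k\rangle|\le\alpha L\big[D(y,x_0)+D(y,x_k)+D(x_k,x_0)\big]. \tag{2.1}$$

**Lemma 2.1.** *In the setting of Theorem 2.1, each epoch is good with probability at least $7/8$.*

Bregman distances have no triangle inequality, so short steps need not keep $D(x_k,x_0)$ small. The proof of the second lemma uses the update rule to show that this distance grows at most geometrically.

**Lemma 2.2.** *In a good epoch, $\sum_{k<m}\mathcal S(x_k)\le170L\,\big(F(x_0)-F(x_m)\big)$.*

## 3 A Matching Lower Bound in the Plane

We now show that no algorithm saves more than a logarithm.

### 3.1 Preliminaries and Assumptions

In both lower bounds, the algorithm knows $\omega$, all parameters and the distribution of the instance. It may be randomized and adaptive, and its computation is free. A query $(i,x)$ returns the germ of $f_i$ at $x$, which determines the value and all derivatives there. Queries and the output may be any points of $X$.

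### 3.2 The Hard Instance

Let $n\ge2$ and $T\ge32$, and let $a\in(0,1/10]$ be a small absolute constant. Put $N=4n^2/a$, $\delta_k=N^{-k-1}$ and $R=\delta_T^{-2}$. On $\mathbb R^2$ define

$$\omega(w)=\|w\|-\ln(1+\|w\|)+\frac{\|w\|^2}{2R(R+1)}. \tag{3.1}$$

For $0\le k<T$, draw $I_k$ uniformly from $\{1,\dots,n\}$ and $U_k$ uniformly from $[-1,1]$, all independently. Set

$$\phi_0=0,\qquad\phi_{k+1}=\phi_k+\frac{a\delta_k}{n}U_k,\qquad p_k=(\cos\phi_k,\sin\phi_k).$$

For a given $k\le T$, use the coordinates $z=\langle p_k,w\rangle$ and $x=\langle p_k^\perp,w\rangle$, where $p_k^\perp=(-\sin\phi_k,\cos\phi_k)$. Define the closed wedge

$$W_k=\big\{w:\ z\ge\tfrac12\delta_k^{-2},\ |x|\le2\delta_kz\big\}.$$

For $k<T$, define the smooth *link*

$$g_k(w)=\chi\Big(\frac{1}{\delta_k^2z}\Big)\,\chi\Big(\frac{x}{\delta_kz}\Big)\,\langle p_k-p_{k+1},w\rangle$$

on $W_k$, and let $g_k=0$ elsewhere. The components are

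$$f_i=\omega-\langle p_0,\cdot\rangle+n\sum_{k:\,I_k=i}g_k. \tag{3.2}$$

Along the ray through $p_k$, the function $\omega-\langle p_k,\cdot\rangle$ decreases like $-\ln\|w\|$. Link $k$ turns this ray slightly, and only component $I_k$ contains the link. The turn is small enough to preserve relative smoothness. It is nevertheless much larger than the opening angle of the next wedge, which is reached after a decrease of only $O(\ln n)$.

### 3.3 Complexity Analysis

**Theorem 3.1.** *Let $n,d\ge2$ and $L\Delta/\varepsilon^2\ge C\ln n$. There are a $C^2$, $1$-strongly convex function $\omega:\mathbb R^d\to\mathbb R$ and a distribution over instances satisfying Assumption 2.1 and*

$$\tfrac L3\nabla^2\omega\preceq\nabla^2f_i\preceq L\nabla^2\omega\qquad(i=1,\dots,n)$$

*with the following property. Every algorithm that makes at most*

$$c\,\frac{n}{\ln n}\cdot\frac{L\Delta}{\varepsilon^2}$$

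*queries returns an $\varepsilon$-stationary point with probability less than $1/2$.*

The theorem follows by rescaling from the next two lemmas. All proofs are in Appendix C.

**Lemma 3.1.** *If $a$ is small enough, the functions (3.2) satisfy $\frac12\nabla^2\omega\preceq\nabla^2f_i\preceq\frac32\nabla^2\omega$ and $F(0)-\min F\le\ln(1+R)$. With $L=3/2$, every $w\notin W_T$ has $\mathcal S(w)\ge c$.*

**Lemma 3.2.** *An algorithm that makes at most $\lfloor n/2\rfloor T/8$ queries to (3.2) returns a point of $W_T$ with probability less than $1/2$.*

**Remark 3.1.** Theorem 3.1 also constrains methods that sample the DGF. One may take every sampled DGF equal to $\omega$. The minibatch condition of Jiang et al. (2026, Assumption 4.3) then holds with no loss at every batch size. The obstruction therefore persists when the geometry is estimated perfectly.

## 4 A Lower Bound under Bounded Variance

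The planar instance has enormous gradient variance, because its old links are magnified indefinitely. We now construct an instance with controlled variance.

### 4.1 Preliminaries and Assumptions

**Assumption 4.1.** For all $x\in X$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$.

Suppose that Assumptions 2.1 and 4.1 hold and $\varepsilon^2\le\min\{\sigma^2,L\Delta\}$. Then method (1.2) with fresh minibatches uses $O(L\Delta\sigma^2/\varepsilon^4)$ queries. This rate is known (Fatkhullin and He, 2024), and Remark B.1 derives it for Definition 1.2.

A finite sum is an expectation over a uniform index. The lower bound below therefore also applies to stochastic oracles that can evaluate one sample at many points.

### 4.2 The Hard Instance

Let $n\ge2$ and $T\ge32$. We use absolute constants $\tau,c_0\in(0,1]$ and $C_0\ge4$, chosen in this order in Appendix D. Put

$$A=C_0+\ln n,\qquad M=e^{2A},\qquad\gamma=c_0/A.$$

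The variables are $w=(x,y,z)\in\mathbb R^T\times\mathbb R^{nT}\times(0,\infty)$ and $v=(v_1,\dots,v_T)$ with $v_k\in\mathbb R^{nT}$. Write $\mu=x/z$ and $\nu=y/z$. The initial point has $z=1$ and all other coordinates zero.

Fix three smooth functions on $[0,\infty)$.

- The function $\psi$ has $\psi(0)=\psi'(0)=0$. Its second derivative is nondecreasing, equals $1$ on $[0,3]$, and equals $e^r$ for $r\ge4$.
- The *well* $V$ is nondecreasing, equals $-1$ near $0$, and vanishes on $[\frac12,\infty)$. It has $V'\ge1$ on $[\frac18,\frac14]$.
- The *confinement* $K$ is convex, vanishes on $[0,8]$, and has bounded second derivative. It has $K'(r)\ge r$ for $r\ge10$.

With $\Psi(\nu)=\psi(\|\nu\|)$, the DGF is

$$\omega(w,v)=z\big[M\|\mu\|^2+\Psi(\nu)\big]-\ln z+\tfrac12\|w\|^2+\tfrac12\|v\|^2. \tag{4.1}$$

For $k=1,\dots,T$, draw $I_k$ uniformly from $\{1,\dots,n\}$ and a *secret* $u_k$ uniformly from the standard basis of $\mathbb R^{nT}$, all independently. Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$. The functions $\chi_k(\mu)=\chi(4\|\mu-e_k\|)$ have disjoint supports. Define

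$$N_k(w)=-z\,\chi_k(\mu)\,\chi(\|\nu\|/A)\,\langle u_k,\nu\rangle,$$

$$q_k=Mz\|\mu-e_k\|^2,\qquad Q_k=1+z+q_k,\qquad H_k=2\ln Q_k-\ln z+\tau\rho_k,$$

$$\rho_k=\tfrac12\chi(\|w\|/10)\,\chi(\|v_k\|/10)\,\|zv_k-y\|^2 .$$

Let $\theta_k=1-\chi(8\|v_k-u_k\|)$, and define the weights

$$\pi_k=\theta_k\prod_{j<k}(1-\theta_j)\quad(k<T),\qquad\pi_T=\prod_{j<T}(1-\theta_j).$$

The components are

$$f_i=F_0+n\sum_{k:\,I_k=i}N_k, \tag{4.2}$$

where

$$F_0=z\Big[\Psi(\nu)+\frac12\sum_k\chi_k(\mu)^2\Big]+K(\|w\|)+\sum_k\big[V(\|v_k-u_k\|)+K(\|v_k\|)\big]+\gamma\sum_k\pi_kH_k .$$

The variable $\mu$ acts as an address. The weights $\pi_k$ select the first register $v_k$ that does not yet hold its secret, and $H_k$ steers $\mu$ to $e_k$. There $N_k$ pulls $\nu$ to $u_k$, and $\rho_k$ copies $\nu$ into $v_k$. At any point, at most one $N_k$ is active. This bounds the variance, and it also prevents a query from reading two addresses.

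### 4.3 Complexity Analysis

**Theorem 4.1.** *Let $\sigma/\varepsilon\ge C$ and $L\Delta/\varepsilon^2\ge C\ln^2(\sigma/\varepsilon)$. There are an integer $n\le\sigma^2/\varepsilon^2$, an open half-space $X$ of dimension polynomial in $\sigma/\varepsilon$ and $L\Delta/\varepsilon^2$, a smooth DGF on $X$, and a distribution over smooth instances satisfying Assumptions 2.1 and 4.1 with the following property. Every algorithm that makes at most*

$$c\,\frac{L\Delta\sigma^2}{\varepsilon^4\ln^6(\sigma/\varepsilon)}$$

*queries returns an $\varepsilon$-stationary point with probability less than $1/2$.*

The proof combines three lemmas and is given in Appendix D.

**Lemma 4.1.** *The instance (4.1)–(4.2) satisfies Assumptions 2.1 and 4.1 with an absolute constant $L=L_0\ge1$, with $\Delta\le CT$, and with $\sigma^2\le CnA^2$.*

**Lemma 4.2.** *For suitable $\tau,c_0,C_0$, if $\|v_k-u_k\|>1/4$ for some $k$, then $\mathcal S(w,v)\ge c/A^2$.*

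**Lemma 4.3.** *An algorithm that makes at most $nT/32$ queries to (4.2) returns a point with $\|v_k-u_k\|\le1/4$ for all $k$ with probability at most $3/8$.*

## 5 Conclusion

Relative smoothness of the samples does not support the polynomial savings of Euclidean variance reduction. For finite sums with $2\le d\le n^\beta$, $\beta<1$ fixed, and $L\Delta/\varepsilon^2\ge C\ln n$, the worst-case complexity is $\Theta\big(\frac n{\ln n}L\Delta/\varepsilon^2\big)$. Under bounded variance and in high dimension, the exponent $4$ is optimal.

These results have limits. The hard DGFs depend on the problem parameters and are badly conditioned, so faster rates remain possible for particular kernels. Theorem 2.1 does not cover nonsmooth regularizers. We also do not know whether the logarithmic saving survives when $d\ge n$.

## Appendix A. Properties of the Bregman Stationarity Measure

Every differentiable function $g$ satisfies the three-point identity

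$$\langle\nabla g(x)-\nabla g(x_0),y-x\rangle=D_g(y,x_0)-D_g(y,x)-D_g(x,x_0). \tag{A.1}$$

The function $\varphi=F+8LD(\cdot,x)$ has $7LD\le D_\varphi\le9LD$ and $\nabla\varphi(\hat x)=0$. Hence

$$7L\,D(x,\hat x)\le F(x)-F(\hat x)-8L\,D(\hat x,x)\le9L\,D(x,\hat x). \tag{A.2}$$

**Lemma A.1 (Test directions).** *Suppose that $\langle\nabla F(x),h\rangle\le-\kappa<0$ and $D(x+\eta h,x)\le E\eta^2$ for $0\le\eta\le\frac12$. Then $\mathcal S(x)\ge\min\{L\kappa,\ \kappa^2/(6E)\}$.*

*Proof.* Take $\eta=\min\{\frac12,\kappa/(18LE)\}$. By (A.2),

$$9L\,D(x,\hat x)\ge\varphi(x)-\varphi(\hat x)\ge\varphi(x)-\varphi(x+\eta h)\ge\kappa\eta-9LE\eta^2\ge\kappa\eta/2 .$$

Now use $\mathcal S(x)\ge64L^2D(x,\hat x)$. ∎

The lower bounds use the value of $\lambda$ only through this lemma. They therefore hold for any fixed $\lambda L\in(0,1)$, with different constants.

**Lemma A.2 (Scaling).** *A query lower bound for the parameters $(L_0,\Delta_0,\varepsilon_0)$ implies the same bound for $(L,\Delta,\varepsilon)$ whenever $L_0\Delta_0/\varepsilon_0^2\le L\Delta/\varepsilon^2$. A variance parameter $\sigma_0$ becomes $\sigma_0\varepsilon/\varepsilon_0$.*

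*Proof.* Let $t=L/L_0$ and $s=\varepsilon/(t\varepsilon_0)$. Replace $\omega$ by $s^2\omega(\cdot/s)$ and $f_i$ by $ts^2f_i(\cdot/s)$. The strong convexity modulus is unchanged. The smoothness constant is multiplied by $t$ and the gap by $ts^2$. Both $\mathcal S$ and the variance are multiplied by $t^2s^2$. ∎

**Lemma A.3 (Perspectives).** *Let $\xi$ and $z>0$ be affine functions, let $\mu=\xi/z$, and let $\varphi$ be $C^2$. The second derivative of $z\varphi(\mu)$ along any line is $z\,\nabla^2\varphi(\mu)[\dot\mu,\dot\mu]$.*

*Proof.* The remaining terms are $\langle\nabla\varphi(\mu),z\ddot\mu+2\dot z\dot\mu\rangle$, and $z\ddot\mu+2\dot z\dot\mu=\ddot\xi=0$. ∎

## Appendix B. Proof of Results in Section 2

### B.1 Proof of Lemma 2.1

There is no error at $k=0$. Fix $k\ge1$ and condition on the past. Let

$$Z_i=\nabla f_i(x_k)-\nabla f_i(x_0),\qquad \Sigma=\frac1n\sum_iZ_iZ_i^\top .$$

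The error $e=v_k-\nabla F(x_k)$ lies in the range of $\Sigma$, and $\mathbb E[ee^\top]\preceq\Sigma/b$. With $\Sigma^+$ the pseudoinverse, this gives $\mathbb E[e^\top\Sigma^+e]\le d/b$. By Markov's inequality, $e^\top\Sigma^+e\le\alpha^2$ except with probability $d/(b\alpha^2)=1/(8m)$.

On this event, for every $y$,

$$|\langle e,y-x_k\rangle|\le\alpha\Big(\frac1n\sum_i\langle Z_i,y-x_k\rangle^2\Big)^{1/2}.$$

Applying (A.1) and relative smoothness to each $f_i$ gives (2.1). A union bound over $k$ completes the proof. ∎

### B.2 Proof of Lemma 2.2

Let $\bar D=\max_{k\le m}D(x_k,x_0)$ and $E(y)=\alpha L[D(y,x_0)+\bar D]$. Relative smoothness and (2.1) give

$$|F(y)-F(x_k)-\langle v_k,y-x_k\rangle|\le2L\,D(y,x_k)+E(y). \tag{B.1}$$

Put $G_k=4LD(x_k,x_{k+1})$. The optimality condition for $x_{k+1}$ gives the identity

$$\langle v_k,y-x_k\rangle+4L\,D(y,x_k)=4L\,D(y,x_{k+1})-G_k .$$

Substituting it into (B.1) yields

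$$F(y)-F(x_k)\le4L\,D(y,x_{k+1})-2L\,D(y,x_k)-G_k+E(y), \tag{B.2}$$

$$F(x_k)-F(y)\le G_k+6L\,D(y,x_k)+E(y). \tag{B.3}$$

*Descent.* With $y=x_{k+1}$, (B.2) shows that $F(x_k)-2k\alpha L\bar D$ decreases by at least $G_k$ at step $k$. Let $B=F(x_0)-F(x_m)+2m\alpha L\bar D$ be its total decrease. Then

$$\sum_{k<m}G_k\le B,\qquad F(x_j)-F(x_k)+\alpha L\bar D\le B\quad(j<k\le m). \tag{B.4}$$

*Growth.* Fix $k\le m$ and a point $y$ with $g:=F(x_k)-F(y)\ge0$. For $j<k$, (B.2) and (B.4) give

$$L\,D(y,x_j)\le2L\,D(y,x_{j+1})+\tfrac12\big[g+B+\alpha L\,D(y,x_0)\big].$$

Iterate this over $j$, and absorb the last term using $2^m\alpha\le1$. We obtain

$$L\,D(y,x_0)\le2^m\big[2L\,D(y,x_k)+g+B\big]. \tag{B.5}$$

Taking $y=x_k$ shows that $L\bar D\le2^mB$. Since $2^m\alpha\le1/(8m)$, we get $2m\alpha L\bar D\le B/4$. Hence $B\le\frac43(F(x_0)-F(x_m))$.

*Stationarity.* Take $y=\hat x_k$. By (A.2), $g\ge8LD(y,x_k)$ and $\mathcal S(x_k)\le\frac{64}7Lg$. Then (B.5) gives $E(y)\le\frac5{32}g+\frac B{4m}$, and (B.3) gives

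$$g\le G_k+\tfrac34g+\tfrac5{32}g+\tfrac B{4m}.$$

Thus $g\le\frac{32}3\big(G_k+\frac B{4m}\big)$. Summing over $k$,

$$\sum_{k<m}\mathcal S(x_k)\le\tfrac{64}7\cdot\tfrac{32}3\cdot\tfrac54\,LB\le170L\big(F(x_0)-F(x_m)\big).\qquad∎$$

### B.3 Proof of Theorem 2.1

By Lemma 2.2, every good epoch is accepted. Snapshot values never increase, so the decreases in good epochs sum to at most $\Delta$. The output $x$ therefore satisfies

$$\mathbb E\big[\mathcal S(x)\,\mathbf 1\{\text{its epoch is good}\}\big]\le\frac{170L\Delta}{Jm}\le\frac{\varepsilon^2}8 .$$

By Lemma 2.1 and Markov's inequality, the failure probability is at most $1/4$.

An epoch costs at most $2n+2(m-1)b$ queries. If $m\ge2$, then $mb\le128\cdot64^md\le128n$. The total is thus $O(nJ)$, and $m\ge c\ln(2+n/d)$. ∎

**Remark B.1.** Suppose instead that $v_k$ is a fresh minibatch gradient with error $e_k$. By strong convexity of $\omega$, (B.1) holds with $E=\|e_k\|^2/(2L)$. Then (B.2), (B.3) and (A.2) give

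$$\mathcal S(x_k)\le37\big[L(F(x_k)-F(x_{k+1}))+\|e_k\|^2\big].$$

Under Assumption 4.1, $O(L\Delta/\varepsilon^2)$ steps with batch size $O(\sigma^2/\varepsilon^2)$ therefore suffice.

## Appendix C. Proof of Results in Section 3

### C.1 Proof of Lemma 3.1

*The local norm.* Let $r=\|w\|$, and let $h_r,h_\perp$ be the radial and tangential components of $h$. The function (3.1) is $C^2$, and

$$\|h\|_w^2:=\nabla^2\omega(w)[h,h]=\frac{h_r^2}{(1+r)^2}+\frac{h_\perp^2}{1+r}+\frac{\|h\|^2}{R(R+1)}. \tag{C.1}$$

Write $w\wedge h$ for the determinant of $(w,h)$. Up to a factor $4/3$, the expression (C.1) equals

$$\frac{\|h\|^2}{(1+r)^2}+\frac{(w\wedge h)^2}{(1+r)^3}+\frac{\|h\|^2}{R(R+1)}. \tag{C.2}$$

Suppose that $\|u\|_w\le\frac12$. Then (C.1) gives $\|u\|\le(1+r)/2$ and $|u\wedge h|\le(1+r)^{3/2}\|u\|_w\|h\|_w$. Hence (C.2) gives $\|h\|_{w+u}\le C_1\|h\|_w$ for an absolute constant $C_1\ge1$. Put $c_1=1/(4C_1)$. Applying this bound at both $w$ and $w+u$ shows that

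$$\|u\|_w\le c_1\quad\Longrightarrow\quad C_1^{-1}\|h\|_w\le\|h\|_{w+u}\le C_1\|h\|_w . \tag{C.3}$$

*The links.* Fix $k$, and put $\delta=\delta_k$ and $\vartheta=\phi_{k+1}-\phi_k$. Let $Z=\delta^2z$, $\mu=\delta x/Z$ and $t=1/Z$. Then

$$g_k=Z\,\chi(t)\chi(\mu)\Big[\frac{1-\cos\vartheta}{\delta^2}-\frac{\sin\vartheta}{\delta}\,\mu\Big].$$

Both coefficients in the bracket are at most $a/n$ in absolute value. Derivatives in $t$ vanish unless $1\le t\le2$. By Lemma A.3, on $W_k$,

$$|\nabla^2g_k[h,h]|\le\frac{Ca}n\Big(Z\dot\mu^2+\mathbf 1_{\{1\le t\le2\}}Z\dot t^{\,2}\Big)\le\frac{Ca}n\Big(\frac{(w\wedge h)^2}{z^3}+\frac{\|h\|^2}{z^2}\Big)\le\frac{Ca}n\|h\|_w^2 .$$

The last step uses (C.2) and $1+r\le3z$.

A point of $W_{k+1}$ makes an angle of at most $2\delta_{k+1}+a\delta_k/n\le\delta_k/2$ with $p_k$. Its norm is at least $N^2\delta_k^{-2}/2$. So $W_{k+1}$ lies in the interior of the part of $W_k$ where both cutoffs equal $1$, and there $g_k$ is linear. Consequently, at any point, at most one link has a nonzero Hessian. For small $a$ this proves the Hessian bounds.

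*The gap.* Near $W_T$ we have $F=\omega-\langle p_T,\cdot\rangle$. The point $w^*=Rp_T$ lies in $W_T$ and satisfies $\nabla\omega(w^*)=p_T$. It therefore minimizes the convex function $F$. Finally, $F(0)=0$ and $F(w^*)\ge-\ln(1+R)$.

*Stationarity.* Let $w\notin W_T$. By (C.1), $W_T$ contains the ellipse $\{w':\|w'-w^*\|_{w^*}\le\frac14\}$. Hence (C.3) implies $\|w^*-w\|_w>c_1$.

Take $h=c_1(w^*-w)/\|w^*-w\|_w$. Convexity gives $F(w+h)\le F(w)$. Using (C.3),

$$\langle\nabla F(w),h\rangle\le-D_F(w+h,w)\le-\tfrac12D(w+h,w)\le-\frac{c_1^2}{4C_1^2}.$$

Also $D(w+\eta h,w)\le\eta^2$ for $0\le\eta\le1$, again by (C.3). Lemma A.1 gives $\mathcal S(w)\ge c$. ∎

### C.2 Proof of Lemma 3.2

Condition on the algorithm's random seed, and let $Q$ be its query budget. Treat the output as one more query, to component $1$. After that, continue with dummy queries that cycle through the components.

We simulate the oracle with a *level* $\ell$, initially $0$. At level $\ell<T$, the pairs $(I_k,U_k)$ with $k<\ell$ have been revealed. A query $(i,w)$ triggers a *probe*, which succeeds if $i=I_\ell$ or $w\in W_{\ell+1}$.

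- After a success, reveal $(I_\ell,U_\ell)$, increase $\ell$, and probe again with the same query. Stop on reaching level $T$.
- After a failure, return the germ of $\omega-\langle p_0,\cdot\rangle+n\sum_{k<\ell,\,I_k=i}g_k$.

The answer after a failure is correct. Indeed, $f_i$ does not contain link $\ell$, and all later links are supported in the closed set $W_{\ell+1}$.

The history until level $\ell$ is reached depends only on the revealed pairs. Given those pairs, the probes at level $\ell$ follow a fixed sequence until the first success. For a fixed $w$, the event $w\in W_{\ell+1}$ confines $\phi_{\ell+1}$ to an arc of length at most $4\delta_{\ell+1}$. Its probability is therefore at most

$$\frac{4\delta_{\ell+1}}{2a\delta_\ell/n}=\frac1{2n}.$$

Call a level *slow* if its first $\lfloor n/2\rfloor$ probes fail. Given the earlier pairs, each level is slow with probability at least $1-\frac12-\frac14=\frac14$. The number of slow levels thus dominates a $\mathrm{Binomial}(T,\frac14)$ variable. By Hoeffding's inequality, it is at most $T/8$ with probability at most $e^{-T/32}<\frac12$.

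Each query causes at most one failure, and a query in $W_T$ causes none. So if the output lies in $W_T$, level $T$ is reached after at most $Q$ failures. There are then at most $Q/\lfloor n/2\rfloor\le T/8$ slow levels. ∎

### C.3 Proof of Theorem 3.1

A dilation of the variable makes (3.1) $1$-strongly convex. It preserves the Hessian comparisons, the gap and $\mathcal S$. If $d>2$, add half the squared norm of the extra coordinates to $\omega$ and to each $f_i$. This can only increase $\mathcal S$.

By Lemmas 3.1 and 3.2, more than $\lfloor n/2\rfloor T/8$ queries are needed for $L_0=3/2$, $\Delta_0=\ln(1+R)$ and an absolute constant $\varepsilon_0$. Here $L_0\Delta_0/\varepsilon_0^2\le C_2T\ln n$ for an absolute constant $C_2$. Take $T=\lfloor L\Delta/(C_2\varepsilon^2\ln n)\rfloor$, which is at least $32$ by hypothesis, and apply Lemma A.2. ∎

## Appendix D. Proof of Results in Section 4

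Put $U(\mu)=\sum_k\chi_k(\mu)u_k$, so that $\|U\|^2=\sum_k\chi_k^2\le1$. Define

$$\Phi=\Psi(\nu)-\chi(\|\nu\|/A)\langle U,\nu\rangle+\tfrac12\|U\|^2 .$$

Averaging (4.2) gives

$$F=z\Phi+K(\|w\|)+\sum_k\big[V(\|v_k-u_k\|)+K(\|v_k\|)\big]+\gamma\sum_k\pi_kH_k . \tag{D.1}$$

We have $\Phi=\frac12\|\nu-U\|^2$ when $\|\nu\|\le3$. Everywhere,

$$\Phi\ge\tfrac12(\|\nu\|-\|U\|)^2\ge0. \tag{D.2}$$

### D.1 Proof of Lemma 4.1

The constants in this proof do not depend on $\tau$, $c_0$ or $C_0$. By Lemma A.3,

$$\|h\|_\omega^2:=\nabla^2\omega[h,h]=2Mz\|\dot\mu\|^2+z\nabla^2\Psi(\nu)[\dot\nu,\dot\nu]+\frac{\dot z^2}{z^2}+\|h\|^2 .$$

With $r=\|\nu\|$, we have $\nabla^2\Psi\succeq(\psi'(r)/r)I\succeq I$. So $\omega$ is $1$-strongly convex. It tends to $+\infty$ as $z\to0$.

*The hidden terms.* Write $N_k=z\varphi(\mu,\nu)$. The blocks of $\nabla^2\varphi$ satisfy

$$\|\varphi_{\mu\mu}\|\le CA,\qquad\|\varphi_{\mu\nu}\|\le C,\qquad\|\varphi_{\nu\nu}\|\le\frac CA\mathbf 1_{\{A\le r\le2A\}} .$$

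For $A\le r\le2A$ we have $\nabla^2\Psi\succeq(ce^A/A)I$. Lemma A.3 therefore gives

$$|\ddot N_k|\le C\big(A/M+M^{-1/2}+e^{-A}\big)\|h\|_\omega^2\le\frac Cn\|h\|_\omega^2 .$$

The supports of the $N_k$ are disjoint. Hence the second derivative of $f_i-F_0$ is at most $C\|h\|_\omega^2$ in absolute value.

The gradient of $N_k$ consists of $\nabla\varphi$ and $\varphi-\langle\nabla\varphi,(\mu,\nu)\rangle$. On its support, $\|\mu\|\le2$, $r\le2A$, $\|\varphi_\mu\|\le CA$ and $\|\varphi_\nu\|\le C$. Thus $\|\nabla N_k\|\le CA$. At any point, at most one $\nabla f_i$ differs from $\nabla F_0$. The variance is therefore at most $\frac1n(CnA)^2$, which is $O(nA^2)$.

*The functions $H_k$.* We have

$$\dot Q_k=(z+q_k)\frac{\dot z}z+2Mz\langle\mu-e_k,\dot\mu\rangle,\qquad\ddot Q_k=2Mz\|\dot\mu\|^2 .$$

So $|\dot Q_k|\le3Q_k\|h\|_\omega$ and $|\ddot Q_k|\le\|h\|_\omega^2$. The function $\rho_k$ and its first two Euclidean derivatives are bounded by absolute constants. Moreover, $q_k\le2q_l+4Mz$, so $Q_k\le(4M+2)Q_l$ for all $k,l$. It follows that

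$$|H_k-H_l|\le CA,\qquad|\dot H_k|\le C\|h\|_\omega,\qquad|\ddot H_k|\le C\|h\|_\omega^2 . \tag{D.3}$$

*The weights.* Toss independent coins with biases $\theta_1,\dots,\theta_{T-1}$. Then $\pi$ is the law of the index of the first head, taken to be $T$ if there is none. It is affine in each $\theta_j$. Put $s_j=\sum_{l\le j}\theta_l$. Coin $j$ matters only if all earlier coins show tails. Hence, for $i<j$,

$$\|\partial_{\theta_j}\pi\|_1\le2\prod_{l<j}(1-\theta_l)\le Ce^{-s_j},\qquad\|\partial_{\theta_i}\partial_{\theta_j}\pi\|_1\le4\prod_{l<j,\ l\ne i}(1-\theta_l)\le Ce^{-(s_i+s_j)/2}.$$

Let $h_j$ be the $v_j$-block of $h$. Since $\theta_j$ is nonnegative and has bounded Hessian, $|\dot\theta_j|\le C\sqrt{\theta_j}\,\|h_j\|$ and $|\ddot\theta_j|\le C\|h_j\|^2$. Also $\sum_j\theta_je^{-s_j}\le\int_0^\infty e^{-s}ds=1$. The Cauchy–Schwarz inequality gives $\sum_je^{-s_j/2}|\dot\theta_j|\le C\|h\|$. Therefore $\|\dot\pi\|_1\le C\|h\|$ and $\|\ddot\pi\|_1\le C\|h\|^2$.

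Let $H=\sum_k\pi_kH_k$. Since $\sum_k\dot\pi_k=\sum_k\ddot\pi_k=0$, (D.3) implies

$$|\dot H|\le CA\|h\|_\omega,\qquad|\ddot H|\le CA\|h\|_\omega^2 . \tag{D.4}$$

As $\gamma A\le1$, the term $\gamma H$ is $C$-smooth relative to $\omega$. So is the first term of $F_0$, by Lemma A.3. The well and confinement terms act on separate blocks and have bounded Euclidean Hessians. This proves relative smoothness of each $f_i$.

*The gap.* We have $\Phi\ge0$, $H_k\ge0$ and $V\ge-1$, so $F\ge-T$. At the initial point, $F=2\gamma\ln(2+M)\le C$. ∎

### D.2 Proof of Lemma 4.2

In each case we give a direction $h$ for which Lemma A.1 yields $\mathcal S\ge c\gamma^2$. Unspecified blocks of $h$ are zero. Each case assumes that the earlier ones do not apply. We choose $\tau$ small enough for Cases 2, 3, 4 and 6, then $c_0$ for Case 1, and then $C_0$ for Cases 3 and 5.

**Case 1: $\frac18\le\|v_j-u_j\|\le\frac14$ for some $j$.** Let $h_j$ be the unit vector from $v_j$ toward $u_j$. The well contributes at most $-1$ to $\dot F$, and the confinement contributes nothing. By (D.4), $\gamma|\dot H|\le Cc_0\le\frac12$ for small $c_0$. Take $\kappa=E=\frac12$.

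From now on, every $\theta_j$ is locally constant with value $0$ or $1$. Let $k$ be the first index with $\|v_k-u_k\|>\frac14$. Then $H=H_k$ near the point under consideration.

Along the direction $w$, the ratios $\mu$ and $\nu$ are constant. Hence

$$\langle\nabla_wF,w\rangle=z\Phi+\|w\|K'(\|w\|)+\gamma\Big(1-\frac2{Q_k}+\tau\langle\nabla_w\rho_k,w\rangle\Big). \tag{D.5}$$

Since $\rho_k$ vanishes for $\|w\|\ge20$, we may assume $\tau|\langle\nabla_w\rho_k,w\rangle|\le\frac1{20}$. For $h_w=\pm w$, Lemma A.1 applies with $E=1+\|w\|^2$.

**Case 2: $Q_k\ge3$.** Take $h_w=-w$. By (D.5), we may take $\kappa=\|w\|K'(\|w\|)+\gamma/4$. This is at least $c\gamma E$.

From now on, $z\le2$ and $q_k\le2$. In particular, $\|x\|\le z+\sqrt{zq_k/M}\le3$.

**Case 3: $z\Phi\ge\gamma/400$.** Put $r=\|\nu\|$.

If $r\le2$, take $h_y=z(U-\nu)$. Then $\|h_y\|^2\le4z\Phi$. Also $\|w\|<8$, so the confinement is inactive. For small $\tau$,

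$$\dot F\le-2z\Phi+C\tau\gamma\sqrt{z\Phi}\le-z\Phi .$$

Along the step, $\nu$ stays in the ball of radius $2$, where $\Psi$ is quadratic. So we may take $E=3z\Phi$.

If $r>2$, take $h_y=-z\nu/r$. This does not increase $\|w\|$. The derivative of $r\chi(r/A)$ equals $1$ for $r\le A$ and is bounded by $C$ everywhere. For large $C_0$, the radial derivative of $\Phi$ in $\nu$ is therefore at least $\psi'(r)/2$. Hence, for small $\tau$,

$$\dot F\le-z\psi'(r)/2+C\tau\gamma z\le-z\psi'(r)/4 .$$

Since $\psi''$ is nondecreasing, we may take $E=(z\psi''(r)+z^2)/2\le Cz\psi'(r)$. Also $\Phi\le C\psi'(r)$.

In both situations $\mathcal S\ge cz\Phi\ge c\gamma$.

From now on, $z\Phi<\gamma/400$. By (D.2), $\|y\|\le z+z\sqrt{2\Phi}\le3$. Thus $\|w\|<8$, and $K(\|w\|)$ vanishes nearby.

**Case 4: $Q_k\le\frac32$.** Take $h_w=w$. By (D.5),

$$\dot F\le\gamma\big(\tfrac1{400}-\tfrac13+\tfrac1{20}\big)\le-\gamma/4 ,$$

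and $E\le65$.

**Case 5: $q_k\ge\frac14$.** Take $h_x=z(e_k-\mu)$. Then $\|h_x\|\le2e^{-A}$, and we may take $E=q_k+\|h_x\|^2/2\le3$. Locally, $\rho_k$ does not depend on $x$. So $\dot H_k=-4q_k/Q_k\le-\frac13$. Since $\|\nabla_\mu\Phi\|\le CA$, for large $C_0$ we get

$$\dot F\le-\gamma/3+CAe^{-A}\le-\gamma/6 .$$

**Case 6: $Q_k>\frac32$ and $q_k<\frac14$.** Here $z>\frac14$ and $\|\mu-e_k\|\le M^{-1/2}\le\frac14$, so $U=u_k$. Also $\Phi<\frac1{100}$. By (D.2), $\|\nu\|<3$, and therefore $\|\nu-u_k\|=\sqrt{2\Phi}<0.15$.

Let $h_k$ be the unit vector from $v_k$ toward $u_k$, so that $E=\frac12$. The well and the confinement of $v_k$ both have nonpositive derivative along $h_k$. If $\|v_k\|<10$, then

$$\dot\rho_k=z^2\langle v_k-\nu,h_k\rangle\le z^2\big(-\tfrac14+0.15\big)\le-\tfrac1{160},$$

so $\dot F\le-\gamma\tau/160$. If $\|v_k\|\ge10$, the confinement contributes at most $-8$. Then $\dot F\le-8+C\tau\gamma\le-1$ for small $\tau$.

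The cases are exhaustive, and $\gamma=c_0/A$. ∎

### D.3 Proof of Lemma 4.3

Condition on the algorithm's random seed, and count the output as a final query. There are then at most $nT/16$ queries. Say that a query $(i,w,v)$ *visits* $k$ if $\|\mu-e_k\|\le\frac12$. Say that it *exposes* $k$ if it visits $k$ with $i=I_k$, or if $\|v_k-u_k\|\le\frac12$.

Let $\mathcal E_k$ be the event that $k$ is exposed and is visited at most $n/8$ times in total. Condition on all pairs $(I_j,u_j)$ with $j\ne k$. Form a reference instance by deleting $N_k$ and the $k$th well, and replacing $\theta_k$ by $1$. This instance does not depend on $(I_k,u_k)$. It gives the same answer as the true instance to every query that does not expose $k$. The two query sequences therefore agree up to and including the first exposure.

Consequently, $\mathcal E_k$ requires one of two events concerning the fixed reference sequence.

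- The index $I_k$ is used in one of its first $\lfloor n/8\rfloor$ visits to $k$. This has probability at most $1/8$.
- One of its queried values of $v_k$ lies within distance $\frac12$ of $u_k$. Each value is that close to at most one of the $nT$ basis vectors, so this has probability at most $1/16$.

Thus $\mathbb P(\mathcal E_k)\le3/16$.

A successful algorithm exposes every $k$. Each query visits at most one address, so at least $T/2$ addresses are visited at most $n/8$ times. Success therefore implies that at least $T/2$ of the events $\mathcal E_k$ occur. By Markov's inequality, this has probability at most $3/8$. ∎

### D.4 Proof of Theorem 4.1

By Lemmas 4.1–4.3, more than $nT/32$ queries are needed at accuracy $\varepsilon_0=c/A$. Since $A\le C\ln n$, there is an absolute constant $C_3\ge1$ such that

$$\frac{L_0\Delta_0}{\varepsilon_0^2}\le C_3T\ln^2n,\qquad\frac{\sigma_0^2}{\varepsilon_0^2}\le C_3\,n\ln^4n .$$

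Put $\ell=2\ln(\sigma/\varepsilon)$, and choose

$$n=\Big\lfloor\frac{\sigma^2}{C_3\varepsilon^2\ell^4}\Big\rfloor,\qquad T=\Big\lfloor\frac{L\Delta}{C_3\varepsilon^2\ell^2}\Big\rfloor .$$

The hypotheses ensure that $n\ge2$, $T\ge32$ and $\ln n\le\ell$. Lemma A.2 now gives the stated bound. The dimension is $(T+1)(nT+1)$. ∎
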